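\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\smallskip\noindent{\bfseries\slshape #1:}}

\begin{document}

\title{An Exact Solution of the Stationary Ozarow--Leung Scheme with Unlimited Estimator Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the Ozarow--Leung scheme for the two-user Gaussian broadcast channel with noiseless feedback when each receiver uses the minimum mean square error estimator based on all of its past outputs. Explicit results were previously known for estimators that use one or two outputs. We treat the stationary regime, in which the error correlation has constant magnitude and alternating sign. For noises that are not fully correlated, we show that the estimators of any such fixed point are explicit algebraic filters, obtained from a single cubic equation, and that the LQG code attains the same rates with strictly less power. For independent noises of arbitrary variances, we construct a fixed point for every power and every value of the rate tradeoff parameter. Its rates are achievable, and they follow from three explicit scalar equations, although its estimators have no finite-dimensional realization. In the symmetric case with independent noises, the equal-rate fixed point is unique and is given by one scalar equation.
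\end{abstract}

\section{Introduction}

We consider the scheme of Ozarow and Leung (OL) \cite{OL} for sending two independent messages over the Gaussian broadcast channel with noiseless feedback (GBCF). As in the point-to-point scheme of Schalkwijk and Kailath \cite{SK}, the transmitter repeatedly sends the current estimation errors, and each receiver subtracts a minimum mean square error (MMSE) estimate of its own error. In the point-to-point case the outputs are white, so only the latest output is relevant to this estimate. On the GBCF the outputs are colored, but the OL receivers still use only the latest one. The scheme was generalized to more users in \cite{Kramer}.

Higher rates were later obtained by control-theoretic methods in \cite{Elia}, and by the linear quadratic Gaussian (LQG) code of \cite{AMM}. For independent noises of equal variances, the LQG code strictly improves on the OL scheme \cite{AMM} and has the largest sum-rate of all linear-feedback codes \cite{ASW}.

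Murin, Kaspi and Dabora \cite{MKD} asked what the OL scheme gains when its estimators have memory. They regarded the estimator based on all outputs as analytically intractable, and derived the recursions for two outputs. In their symmetric example this extended OL (EOL) scheme raises the rate from $0.458$ to $0.461$ bits, against $0.464$ for the LQG code. The OL and EOL schemes remain in use as analytical benchmarks \cite{Deep}, and we know of no analysis for longer memory. In particular, it was not known what unlimited memory achieves, or whether it closes the gap to the LQG code.

The difficulty is that the two estimation problems define each other. The interference at one receiver is the estimation error of the other, and neither receiver sees the outputs of the other. In economics this is called forecasting the forecasts of others \cite{Townsend}. Such models can fail to have a finite-state solution \cite{HT}, and are then treated numerically \cite{CJ} or through fixed-point equations for entire impulse responses \cite{Bab}.

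\step{Main Contributions}
We solve the stationary regime of the OL scheme with unlimited memory, which we call the full-memory OL (FOL) scheme. As in \cite{OL}, we work with fixed points at which the error correlation alternates in sign. The noises are assumed throughout not to be fully correlated.
\begin{itemize}
\item At every fixed point, both estimators are explicit in terms of three scalars and one root of a cubic equation (Theorem~\ref{thm:est}). The reason is that one particular cross-spectrum is always rational, of degree at most two.
\item For independent noises, the three scalars obey three explicit equations. These equations always have a solution, and every solution gives a fixed point whose estimators are irrational filters (Theorem~\ref{thm:fix}). In the symmetric case the equal-rate fixed point is unique (Theorem~\ref{thm:sym}). Its rate in the example of \cite{MKD} is $0.4618$.
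\item The rates of every fixed point are achievable (Proposition~\ref{prop:ach}), and the LQG code achieves them with strictly less power (Theorem~\ref{thm:lqg}). Thus unlimited memory does not close the gap at any fixed point.
\end{itemize}
Our code runs the fixed-point filters from the first channel use. We do not prove that the time-varying MMSE estimators converge to these filters.

Section~\ref{sec:prob} gives the model and recalls the OL scheme. Section~\ref{sec:fol} contains the results and their proofs, and Section~\ref{sec:num} gives examples and a discussion.

\step{Notations}
The unit disc and circle are $\D$ and $\T$, and $\jj=\sqrt{-1}$. The variable $z$ is the unit delay, and $s\triangleq z+1/z$. Filters have real coefficients, so $F^*(z)\triangleq F(1/z)$ is the complex conjugate of $F$ on $\T$. We write $FV$ for the process $V$ filtered by $F$. The cross-spectrum is $S(V,W)\triangleq\sum_l\E\{V_lW_0\}z^l$, so that $S(F_1V,F_2W)=F_1F_2^*S(V,W)$. We use standard facts on the Hardy spaces $H^2$ and $H^\infty$ \cite{Garnett}. Rates are in bits.

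\section{Problem Definition and Previous Results}\label{sec:prob}

\subsection{Problem Definition}

Receiver $i\in\{1,2\}$ observes $Y_{i,k}=X_k+Z_{i,k}$ at time $k$. The pairs $(Z_{1,k},Z_{2,k})$ are i.i.d.\ zero-mean Gaussian, with variances $N_i=\sigma_i^2>0$ and covariance $c=\rho_z\sigma_1\sigma_2$, where $|\rho_z|<1$. The messages are independent and uniform, with rates $R_1$ and $R_2$. The real input $X_k$ is a function of the messages and of both receivers' earlier outputs, and satisfies $\sum_{k=1}^n\E\{X_k^2\}\le nP$. Receiver $i$ decodes message $i$ from its own $n$ outputs. A rate pair is achievable if both error probabilities can be made to vanish as $n\to\infty$.

\subsection{A Short Review of the OL and EOL Schemes}

Message $i$ is mapped to a PAM point $\Theta_i$. Let $\epsilon_{i,k}$ be the error of receiver $i$ in estimating $\Theta_i$ after time $k$. Let $\alpha_{i,k}$ be its variance, and let $\rho_k$ be the correlation coefficient of the two errors. Given a tradeoff parameter $g>0$, the transmitter sends $X_k=U_{1,k}+U_{2,k}$, where
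\[
U_{1,k}=\Psi_{k-1}\frac{\epsilon_{1,k-1}}{\sqrt{\alpha_{1,k-1}}},\qquad
U_{2,k}=g\,\sgn(\rho_{k-1})\,\Psi_{k-1}\frac{\epsilon_{2,k-1}}{\sqrt{\alpha_{2,k-1}}},\qquad
\Psi_k^2=\frac{P}{1+g^2+2g|\rho_k|}.
\]
Receiver $i$ subtracts the MMSE estimate of $\epsilon_{i,k-1}$ given $Y_{i,k}$ (OL), or given $(Y_{i,k},Y_{i,k-1})$ (EOL).

The OL scheme operates at a fixed point where $\rho_k=-\rho_{k-1}$, $|\rho_k|=\rho$, and $\alpha_{i,k}=w_i^2\alpha_{i,k-1}$. Take $w_1>0>w_2$ to account for the alternating sign. Then $w_iU_{i,k+1}=U_{i,k}-\E\{U_{i,k}|Y_{i,k}\}$, the rates are $-\log_2|w_i|$, and the variances and the covariance of $U_{1,k},U_{2,k}$ are
\begin{equation}\label{eq:powers}
P_1=\frac{P}{1+g^2+2g\rho},\qquad P_2=g^2P_1,\qquad r=\rho\sqrt{P_1P_2}.
\end{equation}

\section{The Full-Memory OL Scheme}\label{sec:fol}

We keep the OL encoder and let each receiver condition on its entire past.

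\begin{definition}\label{def}
Let $a,b\in(0,1)$ and $\rho\in[0,1]$, and put $w_1=a$, $w_2=-b$. A \emph{fixed point} with parameters $(a,b,\rho)$ is the law of a zero-mean stationary Gaussian process $(U_{1,k},U_{2,k},Z_{1,k},Z_{2,k})_{k\in\mathbb Z}$ with the following properties. The noises have the channel law, and the noise pair at time $k$ is independent of the collection of all earlier noises and all $U_{i,l}$ with $l\le k$. The second moments of $(U_{1,k},U_{2,k})$ are given by \eqref{eq:powers}. Finally, with $Y_i=U_1+U_2+Z_i$,
\begin{equation}\label{eq:fol}
w_iU_{i,k+1}=U_{i,k}-\hat U_{i,k},\qquad \hat U_{i,k}\triangleq\E\{U_{i,k}\,|\,Y_{i,l},\ l\le k\},\qquad i=1,2.
\end{equation}
The rates of the fixed point are $R_i^{\rm FOL}\triangleq-\log_2|w_i|$.
\end{definition}

\subsection{The Estimators}

Let $p_i\triangleq P_i+r$ and $\gamma_i\triangleq\sqrt{P_i(1-w_i^2)}$. Define the rational functions
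\begin{gather}
\varphi_1\triangleq\frac{-\gamma_1z}{1-az},\qquad \varphi_2\triangleq\frac{\gamma_2z}{1+bz},\nonumber\\
\kappa_i\triangleq\varphi_i\varphi_i^*=\frac{\gamma_i^2}{1+w_i^2-w_is}=P_i\Big(1+\frac{w_iz}{1-w_iz}+\frac{w_i}{z-w_i}\Big),\nonumber\\
J\triangleq r-\frac{P_1a}{z-a}+\frac{P_2bz}{1+bz}.\label{eq:J}
\end{gather}
Note that $J+J^*=p_1+p_2-\kappa_1-\kappa_2$, and that $p_1+p_2=P$ under \eqref{eq:powers}.

\begin{theorem}\label{thm:est}
Let $|\rho_z|<1$, and consider a fixed point with parameters $(a,b,\rho)$. The cubic equation
\begin{equation}\label{eq:cubic}
(1+G)(\kappa_1+N_2G)(\kappa_2+N_1G)=G\,(J-cG)(J^*-cG)
\end{equation}
has exactly one solution $G(z)$ that is holomorphic near $0$ with $G(0)=0$. This solution belongs to $H^\infty$, and the estimators are
\begin{align*}
\hat U_1&=\Big(1-\frac az\Big)\frac{\kappa_1+N_2G}{\kappa_1+J+(N_2-c)G}\;Y_1,\\
\hat U_2&=\Big(1+\frac bz\Big)\frac{\kappa_2+N_1G}{\kappa_2+J^*+(N_1-c)G}\;Y_2.
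\end{align*}
The parameters $(a,b,\rho)$ determine the fixed point.
\end{theorem}

We first restate Definition~\ref{def} in terms of filters. Put
\[
\beta_1\triangleq\frac{a-z}{1-az},\qquad\beta_2\triangleq\frac{b+z}{1+bz},\qquad f_i\triangleq\frac{\varphi_i}{\beta_i}=\frac{\gamma_iz}{z-w_i}.
\]
Given $P_1,P_2>0$ and $a,b\in(0,1)$, call a pair $A_1,A_2\in H^\infty$ \emph{admissible} if $A_i(0)>0$, the function $\Delta\triangleq A_1A_2-\varphi_1\varphi_2$ has $1/\Delta\in H^\infty$, and each of the processes
\begin{equation}\label{eq:u}
u_1\triangleq\frac{A_2Z_1+\varphi_2Z_2}{\Delta},\qquad u_2\triangleq\frac{\varphi_1Z_1+A_1Z_2}{\Delta}
\end{equation}
is white with unit variance. The pair generates the processes $U_i\triangleq\varphi_iu_i$, which have variance $P_i$ and depend strictly causally on the noises. Equation \eqref{eq:u} is equivalent to
\begin{equation}\label{eq:loop}
A_1u_1=Z_1+U_2,\qquad A_2u_2=Z_2+U_1 .
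\end{equation}
Set $H_i\triangleq(A_i+\varphi_i)/\beta_i$. Both $H_i$ belong to $H^\infty$ exactly when
\begin{equation}\label{eq:match}
A_i(w_i)+\varphi_i(w_i)=0,\qquad i=1,2.
\end{equation}

\begin{lemma}\label{lem:red}
Every fixed point is generated by an admissible pair for which $H_1,H_2$ are outer functions in $H^\infty$, and then $\hat U_i=(\gamma_i/H_i)Y_i$. Conversely, the processes generated by such a pair satisfy Definition~\ref{def}, except possibly for the value of $\E\{U_{1,k}U_{2,k}\}$.
\end{lemma}

\begin{proof}
Consider a fixed point. Let $h_i\nu_{i,k}$ be the innovation of $Y_i$, where $\nu_{i,k}$ has unit variance and $h_i\ge\sigma_i$. By \eqref{eq:fol}, $U_{i,k}$ is orthogonal to $Y_{i,l}$ for $l<k$. Hence $\hat U_{i,k}=(p_i/h_i)\nu_{i,k}$, and taking variances in \eqref{eq:fol} gives $p_i/h_i=\gamma_i$. Iterating \eqref{eq:fol} forward in time yields
\begin{equation}\label{eq:future}
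U_{i,k}=\gamma_i\sum_{l\ge0}w_i^l\nu_{i,k+l},\qquad\text{that is,}\quad U_i=f_i\nu_i .
\end{equation}
So $U_i$ has spectral density $\kappa_i$, and $Y_i$ has a bounded spectral density. Since $h_i>0$, the Kolmogorov--Szeg\H{o} theorem gives $Y_i=H_i\nu_i$ with $H_i\in H^\infty$ outer and $H_i(0)=h_i$.

Put $u_i=\beta_i^*\nu_i$ and $A_i=\beta_iH_i-\varphi_i$. Then $u_i$ is white, $U_i=\varphi_iu_i$, $A_i(0)=|w_i|h_i>0$, and \eqref{eq:loop} holds. It follows that $\Delta u_1=A_2Z_1+\varphi_2Z_2$. Thus $|\Delta|^2\ge N_2(1-\rho_z^2)\kappa_2$ on $\T$, and \eqref{eq:u} follows. The filter from $Z_2$ to $U_1$ is $\varphi_1\varphi_2/\Delta$, and it must be strictly causal. Hence $z/\Delta\in H^\infty$. As $\Delta(0)>0$, also $1/\Delta\in H^\infty$.

Conversely, given such a pair, \eqref{eq:loop} shows that $Y_i=H_i\nu_i$, where $\nu_i=\beta_iu_i$ is white. Since $H_i$ is outer, $Y_i$ and $\nu_i$ have the same past. Moreover \eqref{eq:future} holds, and it implies \eqref{eq:fol}.
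\end{proof}

The next lemma is the key step. It applies the Wiener--Hopf argument to the cross-spectrum of the two interference-plus-noise processes.

\begin{lemma}\label{lem:key}
For an admissible pair let $G\triangleq\varphi_1\varphi_2/\Delta$ and $J_A\triangleq S(Z_1+U_2,Z_2+U_1)-c$. Then
\begin{gather}
J_A=\varphi_1^*A_1+\frac{\varphi_2(N_2A_1+c\varphi_1)}{\Delta},\qquad
J_A^*=\varphi_2^*A_2+\frac{\varphi_1(N_1A_2+c\varphi_2)}{\Delta},\label{eq:JA}\\
J_A=\frac{n_0+n_1z+n_2z^2}{(z-a)(1+bz)},\qquad n_0=-\gamma_1A_1(0),\quad n_2=\gamma_2A_2(0),\label{eq:rat}\\
A_1(\kappa_1+N_2G)=\varphi_1(J_A-cG),\qquad A_2(\kappa_2+N_1G)=\varphi_2(J_A^*-cG),\label{eq:A}
\end{gather}
for some real $n_1$, and \eqref{eq:cubic} holds with $J_A$ in place of $J$. Condition \eqref{eq:match} holds if and only if $J_A$ has the form \eqref{eq:J} for some real $r$. In that case
\begin{equation}\label{eq:p}
r=\E\{U_{1,k}U_{2,k}\},\qquad |w_i|\,p_i=\gamma_iA_i(0).
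\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:loop}, $J_A=S(A_1u_1,\varphi_1u_1)+S(U_2,Z_2)$. With \eqref{eq:u} this is the first formula in \eqref{eq:JA}. Exchanging the users conjugates $J_A$ and gives the second. Therefore $(z-a)J_A\in H^\infty$ and $(z+b)J_A^*\in H^\infty$. The Fourier coefficients of $(z-a)(1+bz)J_A$ thus vanish at negative indices and at indices above $2$. Evaluating \eqref{eq:JA} at $z=0$ completes the proof of \eqref{eq:rat}.

Multiplying the formulas in \eqref{eq:JA} by $\varphi_1$ and $\varphi_2$ gives \eqref{eq:A}. The product of the two equations in \eqref{eq:A} is the cubic, because $A_1A_2=\varphi_1\varphi_2(1+G)/G$.

At $z=a$, the principal part of $J_A$ is that of $\varphi_1^*A_1$, and the principal part of $J$ is that of $-\varphi_1^*\varphi_1$. The analogous statement holds for $J_A^*$ and $J^*$ at $z=-b$. By \eqref{eq:rat}, these two principal parts determine $J_A$ up to a constant, which proves the equivalence. Finally, \eqref{eq:p} follows by comparing the means of $J_A$ and $J$ over $\T$, and their values at $0$ and $\infty$.
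\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
By Lemmas~\ref{lem:red} and~\ref{lem:key}, $J_A=J$, and $G=\varphi_1\varphi_2/\Delta\in H^\infty$ solves \eqref{eq:cubic}. At $z=0$ we have $\kappa_i=0$ and $JJ^*=p_1p_2>0$. Hence $G=0$ is a simple root there, and the branch is unique. By \eqref{eq:A}, $G$ determines $A_1,A_2$, and therefore the fixed point. Substituting \eqref{eq:A} into $\gamma_i/H_i$ gives the estimators.
\end{proof}

We will use the following observation twice.

\begin{lemma}\label{lem:white}
At a fixed point, $H_1$ and $H_2$ are not both constant.
\end{lemma}

\begin{proof}
If $H_1$ is constant, then $Y_1$ is white. For $l<k$ we have $U_{i,k}\perp Y_{i,l}$, so
\[
0=\E\{Y_{1,k}Y_{1,l}\}=\E\{U_{2,k}Y_{1,l}\}=\E\{U_{2,k}(Y_{1,l}-Y_{2,l})\}=\E\{U_{2,k}(Z_{1,l}-Z_{2,l})\}.
\]
The last expression also vanishes for $l\ge k$. Thus the process $Z_1-Z_2$ is orthogonal to $U_2$. If $H_2$ is constant, it is also orthogonal to $U_1$. By \eqref{eq:loop} it lies in the closed span of $U_1$ and $U_2$, so it is zero. This contradicts $|\rho_z|<1$.
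\end{proof}

\subsection{The Fixed Point}

In this subsection $\rho_z=0$. Put $\delta\triangleq N_1N_2$, $\xi_1\triangleq\kappa_1/N_2$, $\xi_2\triangleq\kappa_2/N_1$, $\Sigma\triangleq1+\xi_1+\xi_2$, and
\begin{equation}\label{eq:Phi}
\Phi(x)\triangleq\frac{(1+x)(\kappa_1+N_2x)(\kappa_2+N_1x)}{x}
=\delta\big(x^2+\Sigma x+\xi_1+\xi_2+\xi_1\xi_2\big)+\frac{\kappa_1\kappa_2}{x}.
\end{equation}
The cubic now reads $\Phi(G)=JJ^*$. For $z\in\T$, the critical points of $\Phi$ solve $x^2(\Sigma+2x)=\xi_1\xi_2$. Since $27\xi_1\xi_2\le\Sigma^3$, there is exactly one solution $x_+>0$ and exactly one solution $x_-\in[-\Sigma/3,0)$. Consider the following equations for $(a,b,\rho)$, where $P_1,P_2,r$ are given by \eqref{eq:powers}:
\begin{subequations}\label{eq:three}
\begin{align}
J&=\sgn(\xi_2+x_-)\sqrt{\Phi(x_-)}\quad\text{at }z=1,\label{eq:e1}\\
J&=\sgn(\xi_1+x_-)\sqrt{\Phi(x_-)}\quad\text{at }z=-1,\label{eq:e2}\\
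1&=\max_{z\in\T}\ |J|^2/\Phi(x_+).\label{eq:e3}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:fix}
Let $\rho_z=0$, and let $P,g,\sigma_1,\sigma_2>0$ be arbitrary.
\begin{enumerate}
\item Equations \eqref{eq:three} have a solution $(a,b,\rho)\in(0,1)^3$.
\item Every such solution is the parameter triple of a fixed point. Neither estimator of this fixed point is a rational filter.
\item Every fixed point satisfies \eqref{eq:e3}, and satisfies \eqref{eq:e1} and \eqref{eq:e2} up to sign.
\end{enumerate}
\end{theorem}

We first find the admissible pairs without imposing \eqref{eq:match}. This is a nonlinear Riemann--Hilbert problem. We solve it by a contraction of the type used for Theodorsen's equation in conformal mapping; see \cite{Wegert} for background. We also use the following consequence of the Puiseux expansion: a nonzero algebraic function in $H^\infty$ is continuous on $\overline\D$ and has no singular inner factor.

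\begin{lemma}\label{lem:pair}
Let $\rho_z=0$, $P_1,P_2>0$ and $a,b\in(0,1)$.
\begin{enumerate}
\item Admissible pairs exist, and they all have the same $\Delta$. The functions $G,A_1,A_2$ are continuous on $\overline\D$. On $\T$, with $t\triangleq|\Delta|^2/\delta$ and $W=|J_A|^2$,
\begin{gather}
|A_i|^2=N_i(t-\xi_i),\label{eq:mod}\\
t|G|^2=\xi_1\xi_2,\qquad t=\Sigma+2\re G\ \ge\ \max\{1,\xi_1,\xi_2\},\label{eq:t}\\
x\big(\Phi(x)-W\big)=\delta\,(x-G)(x-\bar G)(x+t)\quad\text{for all }x.\label{eq:fact}
\end{gather}
\item $G<0$ on $[-1,1]\setminus\{0\}$. There is an $\omega_0\in(0,\pi)$ with $G(e^{\jj\omega_0})>0$, such that $\im G(e^{\jj\omega})\le0$ on $[0,\omega_0]$ and $\im G(e^{\jj\omega})\ge0$ on $[\omega_0,\pi]$.
\item For exactly one admissible pair, called \emph{canonical}, $A_1$ has no zero in $(-1,0)$ and $A_2$ has no zero in $(0,1)$. This pair depends continuously on $(P_1,P_2,a,b)$, uniformly on compact subsets of $\D$.
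\end{enumerate}
\end{lemma}

\begin{proof}
\step{Determination of $\Delta$}
Whiteness of the processes \eqref{eq:u}, with unit variance, is equivalent to \eqref{eq:mod}. The identity $t|G|^2=\xi_1\xi_2$ follows from the definition of $G$, and it implies
\begin{equation}\label{eq:prod}
(t-\xi_1)(t-\xi_2)-t|1+G|^2=t\,(t-\Sigma-2\re G).
\end{equation}
For an admissible pair the left side vanishes, because $A_1A_2=\Delta(1+G)$. Also $t\ge\xi_i$ by \eqref{eq:mod}. The spectral matrix of $(u_1,u_2)$ has unit diagonal and determinant $1/t$, so $t\ge1$. Thus \eqref{eq:t} holds almost everywhere.

Write $\vartheta=\arg G$. Then \eqref{eq:t} implies that $y=\sqrt t$ solves $y^3-\Sigma y=2\sqrt{\xi_1\xi_2}\cos\vartheta$ with $y^2\ge\Sigma/3$. So $y$ is the largest real root, namely
\[
y=2\sqrt{\Sigma/3}\,\cos(\chi/3),\qquad \chi=\arccos(\eta\cos\vartheta),\qquad\eta=\sqrt{27\xi_1\xi_2/\Sigma^3}\le1 .
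\]
Conversely, this root satisfies \eqref{eq:t}, because $y^3-\Sigma y-2\sqrt{\xi_1\xi_2}\cos\vartheta\le0$ at each of $y=1,\sqrt{\xi_1},\sqrt{\xi_2}$.

Denote $\ln y$ by $\Lambda(z,\vartheta)$. The angle $\chi\in[0,\pi]$ is $1$-Lipschitz in $\vartheta$, and $\frac13\tan(\chi/3)\le1/\sqrt3$. Hence $\Lambda$ is $(1/\sqrt3)$-Lipschitz in $\vartheta$. Since $\Delta$ must be outer with $\Delta(0)>0$, we have $\Delta=\sqrt\delta\exp(\ell+\jj\tilde\ell)$ on $\T$, where $\ell=\ln\sqrt t$ and $\tilde\ell$ is its conjugate function. Condition \eqref{eq:t} becomes
\[
\ell=\Lambda\big(z,\ \arg(\varphi_1\varphi_2)-\tilde\ell\,\big).
\]
Conjugation has norm one on real $L^2(\T)$, so the right side is a contraction. Its unique fixed point is bounded, is even in $\omega$, and depends continuously in $L^2$ on the parameters. Hence exactly one $\Delta$ with $\Delta^{\pm1}\in H^\infty$ and $\Delta(0)>0$ satisfies \eqref{eq:t}. From now on $\Delta$ denotes this function, and $G=\varphi_1\varphi_2/\Delta$.

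\step{$G$ is algebraic}
By \eqref{eq:t}, the numbers $G,\bar G,-t$ have sum $-\Sigma$ and product $-\xi_1\xi_2$. So \eqref{eq:fact} holds almost everywhere with a real $W$, which must equal $\Phi(G)$. Since $\kappa_1\kappa_2/G=\varphi_1^*\varphi_2^*\Delta$, formula \eqref{eq:Phi} shows that the only singularities of $\Phi(G)$ in $\D$ are at most simple poles at $a$ and $-b$. Subtracting real multiples of $\kappa_1$ and $\kappa_2$ leaves an $H^\infty$ function that is real on $\T$, hence constant. Thus $W$ is a real linear combination of $1,\kappa_1,\kappa_2$. Consequently $G$ is algebraic, and \eqref{eq:t} and \eqref{eq:fact} hold everywhere on $\T$.

\step{The sign of $\im G$}
As $\Delta>0$ on $[-1,1]$, we have $G<0$ on $[-1,1]\setminus\{0\}$. The only zero of $G$ in $\overline\D$ is a double zero at $0$. So a continuous argument of $G(e^{\jj\omega})$ goes from $\pi$ at $\omega=0$ to $3\pi$ at $\omega=\pi$.

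Suppose first that $\xi_1=\xi_2=1$ occurs nowhere on $\T$. Then $\re(G+t)=(3t-\Sigma)/2>0$, so $-t$ is a simple root of \eqref{eq:fact}. Near each point of $\T$, the other two roots solve a quadratic with holomorphic coefficients. Its discriminant $(G-\bar G)^2$ is nonpositive on $\T$, so its zeros there have even order. Therefore $G$ extends holomorphically across $\T$.

Let $K$ be the $x$-derivative of $x(\Phi(x)-W)$ at $x=G$. It has at most two poles in $\D$, counted with multiplicity, and on $\T$ it equals $2\jj\delta(\im G)(G+t)$. The total change of $\arg K$ over the arcs between its zeros on $\T$ equals that of $\arg(G+t)$, which is zero. By the argument principle, with boundary zeros given weight $1/2$, $K$ has at most four zeros on $\T$. Two of them are $\pm1$. Hence $\im G$ vanishes at most once for $0<\omega<\pi$, and this must happen where $\arg G=2\pi$. This proves 2) in the present case.

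In the remaining case, a small change of $P_1$ removes the coincidence, since $\xi_2$ is strictly monotone in $\omega\in[0,\pi]$. The two sign conditions pass to the $L^2$ limit, along a subsequence on which $\omega_0$ converges. They confine $\arg G$ to $[\pi,2\pi]$ on $[0,\omega_0]$ and to $[2\pi,3\pi]$ on $[\omega_0,\pi]$. So again $\arg G=2\pi$ at $\omega_0$.

\step{The zeros of $1+G$}
Let $V=(1+G)(s-2\cos\omega_0)$. Then $V-1/z$ is holomorphic in $\D$, $V$ is real on the real axis, and $\im V\le0$ on the upper half of $\T$. By the maximum principle, $\im V<0$ in the upper half of $\D$. Hence $V$ has no nonreal zeros, and $V'<0$ on $(-1,0)$ and on $(0,1)$. It follows that the zeros of $1+G$ in $\D$ are real and simple, with at most one of each sign.

\step{The canonical pair}
By \eqref{eq:prod}, $(t-\xi_1)(t-\xi_2)=t|1+G|^2$, so $\ln(t-\xi_i)$ is integrable. Take the two outer functions with moduli given by \eqref{eq:mod}. Multiply the first by the Blaschke factor of the positive zero of $1+G$, and the second by that of the negative zero, when these zeros exist. Normalize both to be positive at $0$, and call them $A_1,A_2$. Since $1+G$ has no singular inner factor, $A_1A_2=\Delta(1+G)$. So the pair is admissible. Any other admissible pair can differ only in the allocation of the two Blaschke factors. For every admissible pair, Lemma~\ref{lem:key} shows that $W=|J_A|^2$ and that the $A_i$ are algebraic.

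Finally, let the parameters converge to a point whose canonical pair is $(A_1,A_2)$. The canonical pairs along the sequence are uniformly bounded. Let $(A_1',A_2')$ be a locally uniform subsequential limit. It is also a weak $L^2$ limit, and the moduli converge in $L^2$, so $|A_i'|\le|A_i|$ on $\T$. Moreover $A_1'A_2'=\Delta(1+G)=A_1A_2$. Hence the moduli are equal, and $(A_1',A_2')$ is admissible. By Hurwitz's theorem it is canonical.
\end{proof}

The construction is invariant under exchanging the users together with $a\leftrightarrow b$ and $z\mapsto-z$. We call this the \emph{user symmetry}. We will also need
\begin{equation}\label{eq:bounds}
N_1\le A_1(0)^2\le\|A_1\|_2^2=N_1+P_2,\qquad N_2\le A_2(0)^2\le\|A_2\|_2^2=N_2+P_1 .
\end{equation}
The lower bounds hold because $u_{i,k}$ has unit variance and equals $Z_{i,k}/A_i(0)$ plus a function of earlier noises. The equalities follow from \eqref{eq:loop}.

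\begin{lemma}\label{lem:outer}
If the canonical pair satisfies \eqref{eq:match}, then $H_1$ and $H_2$ have no zeros in $\overline\D$, and so are outer. Moreover $0<\E\{U_{1,k}U_{2,k}\}<\sqrt{P_1P_2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key}, $J_A=J$ with $r=\E\{U_{1,k}U_{2,k}\}$. By \eqref{eq:p} and \eqref{eq:bounds}, $|w_i|p_i\ge\gamma_i\sigma_i>0$.

\step{The functions $H_i$ have no zeros}
By the user symmetry it suffices to treat $H_1$. Let $B=A_1/\varphi_1$. We show that $1+B$ has no zero on $\T$ and has winding number zero. Then $A_1+\varphi_1=\varphi_1(1+B)$ has exactly one zero in $\overline\D$, namely $a$, and this zero is cancelled by $\beta_1$. Put
\[
L\triangleq J+\kappa_1=p_1+\frac{P_1az}{1-az}+\frac{P_2bz}{1+bz},\qquad \psi\triangleq\frac{N_2\varphi_2A_1}{\Delta}.
\]
By \eqref{eq:JA}, $\kappa_1(1+B)=L-\psi$. By \eqref{eq:mod}, $|\psi|^2<N_2\kappa_2$ on $\T$. Also $\im L=\im J>0$ for $z=e^{\jj\omega}$ with $0<\omega<\pi$.

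We claim that $|L|^2\ge N_2\kappa_2$ for $0\le\omega\le\omega_0$. The function $(LL^*-N_2\kappa_2)/(\kappa_1\kappa_2)$ is a quadratic polynomial in $s$ with leading coefficient $-abp_1p_2/(\gamma_1\gamma_2)^2$. It is concave, so it suffices to check the endpoints. At $\omega=0$, since $p_1>\max\{r,0\}$,
\[
L(1)\ge\frac{p_2b}{1+b}\ge\frac{\gamma_2\sigma_2}{1+b}=\sqrt{N_2\kappa_2(1)}.
\]
At $\omega_0$ we have $G>0$, so \eqref{eq:Phi} gives $|J|^2=\Phi(G)\ge N_2\kappa_2+\kappa_1\kappa_2$. Therefore
\[
|L|^2=|J|^2+\kappa_1(p_1+p_2-\kappa_2)\ge N_2\kappa_2 .
\]
This proves the claim.

On $[0,\omega_0]$ we thus have $\kappa_1(1+B)=L(1-\psi/L)$ with $|\psi/L|<1$. The continuous argument of $1+B$ starts at $0$ and stays in $(-\pi/2,3\pi/2)$. By \eqref{eq:A}, $J=B(\kappa_1+N_2G)$. At $\omega_0$ this gives $\im B>0$, so the argument lies in $(0,\pi)$ there. On $[\omega_0,\pi)$ we have $\im J>0$ and $\im G\ge0$, so $B\notin(-\infty,0]$. At $\omega=\pi$ we have $B\ge0$, because the pair is canonical and $\varphi_1(-1)>0$. Hence the argument of $1+B$ stays in $(-\pi,\pi)$ on $[\omega_0,\pi]$ and ends at $0$. By conjugate symmetry, the winding number is zero.

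\step{The correlation is positive}
By the user symmetry assume $\sigma_1\ge\sigma_2$. Suppose $r\le0$. Then $P_1a\ge p_1a\ge\gamma_1\sigma_1$. At $z=1$, \eqref{eq:t} gives $G^2\le\xi_1$, and so
\[
2N_2|G(1)|\le\frac{2\sigma_2\gamma_1}{1-a}\le\frac{2P_1a}{1-a}=\kappa_1(1)-P_1 .
\]
By \eqref{eq:mod}, \eqref{eq:t} and \eqref{eq:bounds},
\[
A_2(1)^2=N_2+\kappa_1(1)+2N_2G(1)\ge N_2+P_1\ge A_2(0)^2.
\]
The pair is canonical, so $A_2(1)\ge A_2(0)$. Also $|N_1A_2/\Delta|<\sigma_1$ by \eqref{eq:mod}. The second formula in \eqref{eq:JA} now gives
\[
J(1)>\frac{\gamma_2A_2(0)}{1+b}-\frac{\gamma_1\sigma_1}{1-a}\ge\frac{p_2b}{1+b}-\frac{p_1a}{1-a}
=J(1)-r\Big(\frac{1}{1+b}+\frac a{1-a}\Big).
\]
Thus $r>0$, a contradiction. Finally, $r<\sqrt{P_1P_2}$ because the spectral matrix of $(U_1,U_2)$ is nonsingular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
\step{Necessity}
Consider any admissible pair. At $z=\pm1$, $G$ is negative, and \eqref{eq:t} shows that $G=x_-$. Hence $J_A^2=\Phi(x_-)$ at these points. By \eqref{eq:fact}, $|J_A|^2\le\min_{x>0}\Phi(x)=\Phi(x_+)$ on $\T$, with equality exactly where $G>0$. So equality holds at $\omega_0$ and fails at $z=\pm1$. This proves 3).

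For the canonical pair, $A_2(1)/\varphi_2(1)\ge0$ and $A_1(-1)/\varphi_1(-1)\ge0$. By \eqref{eq:A}, its function $J_A$ therefore satisfies all of \eqref{eq:three}, including the signs.

\step{Existence}
For $(a,b,\rho)\in(0,1)^2\times[0,1]$, take $P_1,P_2$ from \eqref{eq:powers} and form the canonical pair. Let $r_A=\E\{U_{1,k}U_{2,k}\}$, which is the mean of $J_A$ over $\T$. Define
\[
F_1=A_1(a)+\varphi_1(a),\qquad F_2=A_2(-b)+\varphi_2(-b),\qquad F_3=\frac{\max\{r_A,0\}}{\sqrt{P_1P_2}}-\rho .
\]
These functions are continuous, by Lemma~\ref{lem:pair}, \eqref{eq:JA} and \eqref{eq:rat}. Clearly $F_3\ge0$ at $\rho=0$, and $F_3\le0$ at $\rho=1$.

Put $a'=a/\sqrt{1-a^2}$, so that $\varphi_1(a)=-a'\sqrt{P_1}$. By \eqref{eq:bounds} and the Cauchy--Schwarz inequality, $A_1(a)\ge\sigma_1-a'\sqrt{P_2}$. On $\T$ we have $|A_1|^2=N_1+\kappa_2+2N_1\re G$. Bounding the subharmonic function $|A_1|^2$ by its Poisson integral gives
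\[
A_1(a)^2\le N_1+P_2\frac{1-ab}{1+ab}+2N_1G(a)\le N_1+P_2 .
\]
Hence $F_1>0$ for $a$ near $0$ and $F_1<0$ for $a$ near $1$, uniformly in $b$ and $\rho$. The same holds for $F_2$ as a function of $b$.

The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $l$, its $l$th component is nonnegative on one face orthogonal to the $l$th axis and nonpositive on the opposite face. So $F_1,F_2,F_3$ have a common zero. There \eqref{eq:match} holds, and Lemma~\ref{lem:outer} gives $r_A=\rho\sqrt{P_1P_2}$ with $0<\rho<1$. Thus $J_A=J$, which proves 1).

\step{Sufficiency}
Let $(a,b,\rho)$ solve \eqref{eq:three}, and form the canonical pair. Both $J$ and $J_A$ satisfy \eqref{eq:three}, so they agree at $z=\pm1$. The function $(|J|^2-|J_A|^2)/(\kappa_1\kappa_2)$ is a polynomial in $s$ of degree at most two. It must then equal $\mu(4-s^2)$ for a constant $\mu$. Each of $|J|^2$ and $|J_A|^2$ is at most $\Phi(x_+)$, and attains this bound at a point other than $\pm1$. These two points give $\mu\ge0$ and $\mu\le0$. Hence $|J|=|J_A|$ on $\T$.

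Write both functions in the form \eqref{eq:rat}. They have the same $n_1$, the same $n_0+n_2$ and the same $n_0n_2$, and both have $n_0<0<n_2$. So $J_A=J$. By Lemmas~\ref{lem:key}, \ref{lem:outer} and~\ref{lem:red}, the pair generates a fixed point with parameters $(a,b,\rho)$.

\step{Irrationality}
Suppose that one of its estimators is rational. Then $G$ is rational, by \eqref{eq:A}. The cubic $x(\Phi(x)-W)$ has leading coefficient $\delta$, and its other coefficients have at most simple poles, located at $w_1^{\pm1},w_2^{\pm1}$. Its constant term $\kappa_1\kappa_2$ has a pole at each of these four points and vanishes only at $0$ and $\infty$. So $G$ can vanish only at $0$ and $\infty$. At $z=\infty$ the root $x=0$ is simple, and the branch through it is $G^*\ne G$. Hence the double zero at $0$ is the only zero of $G$, and $G$ has degree two. Its poles are simple and lie among $1/w_1,1/w_2$. Therefore $G$ is a constant multiple of $\varphi_1\varphi_2$, and $\Delta$ and $t$ are constant.

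By \eqref{eq:mod}, the outer factor of $A_i$ is then a multiple of $(1-\zeta_iz)/(1-w_iz)$, with $\zeta_1\in(0,1]$ and $\zeta_2\in[-1,0)$. The function $A_1A_2=\Delta+\varphi_1\varphi_2$ has a quadratic numerator whose modulus on $\T$ is proportional to $|1-\zeta_1z||1-\zeta_2z|$. Its zeros in $\D$ thus lie among $\zeta_1,\zeta_2$. Since the pair is canonical, $(1-w_iz)A_i$ is a polynomial of degree at most one. By \eqref{eq:match}, both $H_i$ are constant. This contradicts Lemma~\ref{lem:white}.
\end{proof}

\subsection{The Achievable Rates}

A fixed point involves an infinite past, but its filters can be started from rest.

\begin{proposition}\label{prop:ach}
Let $|\rho_z|<1$. For every fixed point, all rates $R_i<R_i^{\rm FOL}$ are achievable with power $P$. The error probabilities decay doubly exponentially in $n$.
\end{proposition}

\begin{proof}
Let $U_{i,1}=\Theta_i$ be a PAM point in $[-\lambda,\lambda]$, with spacing at least $2\lambda2^{-nR_i}$. Receiver $i$ and the transmitter compute $\nu_{i,k}$ recursively from $H_i\nu_i=Y_i$, taking all signals to be zero for $k\le0$. The transmitter sends $X_k=U_{1,k}+U_{2,k}$ and updates $w_iU_{i,k+1}=U_{i,k}-\gamma_i\nu_{i,k}$. Receiver $i$ chooses the PAM point nearest to
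\[
\gamma_i\sum_{k=1}^nw_i^{k-1}\nu_{i,k}=\Theta_i-w_i^nU_{i,n+1}.
\]
As formal power series, $U_i=f_i(\nu_i-w_i\Theta_i/\gamma_i)$. Hence \eqref{eq:loop} and \eqref{eq:u} hold for $u_i=U_i/\varphi_i$, with $Z_i$ replaced by $Z_i-w_i\Theta_iH_i/\gamma_i$. All filters involved belong to $H^\infty$. So each of $U_1,U_2,X$ is the sum of a noise term and a message term, and the message term has $\ell^2$ norm at most $C\lambda$ for a constant $C$.

The noise terms are truncations of the stationary ones. They are zero-mean Gaussian, with variances at most $P_1,P_2,P$, and they vanish at $k=1$. Taking $\lambda=\sqrt P/C$ therefore meets the power constraint for every $n$. For large $n$, the error probability of receiver $i$ is at most
\[
2Q\Big(\big(\lambda\,2^{n(R_i^{\rm FOL}-R_i)}-\sqrt P\big)/\sqrt{P_i}\Big),
\]
where $Q$ is the Gaussian tail function.
\end{proof}

In the symmetric case the three equations reduce to one. For $\tau>0$ define
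\begin{equation}\label{eq:par}
P_1(\tau)=\frac{(P+2\tau-\tau^2)\sqrt{1+\tau^2}}{2(1+\tau)},\qquad
v(\tau)=\frac1{\sqrt{1+\tau^2}}+\frac{\tau^2}{2P_1(\tau)},\qquad m(\tau)=\frac{P_1(\tau)}{v(\tau)}.
\end{equation}

\begin{theorem}\label{thm:sym}
Let $\rho_z=0$, $\sigma_1=\sigma_2=1$ and $g=1$. For every $P>0$ there is exactly one fixed point with equal rates. It has
\[
R_1^{\rm FOL}=R_2^{\rm FOL}=\frac12\log_2\frac{v+1}{v-1},\qquad\rho=\frac{P}{2P_1}-1,
\]
where $P_1,v,m$ are given by \eqref{eq:par}, and $\tau$ is the only solution of
\begin{equation}\label{eq:one}
\frac{P^2}4-Pm+P_1^2=m^2+\frac{5m}2+\frac{(1+8m)^{3/2}-1}{8}
\end{equation}
in the set $I\triangleq\{\tau>1:\ P_1(\tau)>0,\ v(\tau)>1\}$.
\end{theorem}

\begin{proof}
If $a=b$, the user symmetry and Lemma~\ref{lem:pair} show that $G$ is even, and that the canonical pair has $A_2(z)=A_1(-z)$. Thus $F_1=F_2$, and the existence argument applies in the two variables $(a,\rho)$. Now consider any fixed point with $a=b$. Write $\gamma=\gamma_1=\gamma_2$, $v=(1+a^2)/(1-a^2)>1$ and $m=P_1/v$.

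\step{The point $z=\jj$}
Since $G$ is even and has real coefficients, the continuous arguments of $G$ at $\omega$ and $\pi-\omega$ add up to $4\pi$. So $G(\jj)>0$, and $|J|^2=\Phi(x_+)$ at $z=\jj$. At this point $\kappa_1=\kappa_2=m$, $\re J=P/2-m$ and $(\im J)^2=P_1^2-m^2$. Furthermore $2x_+^2+x_+=m$ and $\Phi(x_+)=4x_+(1+x_+)^3$, which equals the right side of \eqref{eq:one}. This proves \eqref{eq:one}.

\step{The point $z=1$}
Here $\kappa_1\kappa_2=P_1^2$ and $\kappa_1+\kappa_2=2vP_1$. Define $\tau\ge0$ by $t=1+\tau^2$, and write $\tau=\tan\theta$ with $0\le\theta<\pi/2$. By \eqref{eq:t}, $G=-P_1\cos\theta$ and
\begin{equation}\label{eq:S1}
vP_1=P_1\cos\theta+\tau^2/2 .
\end{equation}
The spectral matrix of $(U_1,U_2)$ is nonsingular, so $p_1<2P_1$. Therefore
\[
\tau\ge\sqrt{\kappa_1}-\sqrt{\kappa_2}=\frac{2aP_1}{\gamma}>\frac{ap_1}{\gamma}=A_1(0)\ge1 .
\]
Setting $x=-1$ in \eqref{eq:fact} gives $J^2=\tau^2(1+G)^2$. To find the sign of $J$, let $B_i=A_i(1)/\varphi_i(1)$. As $G^2\le\kappa_1$,
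\[
A_2(1)^2=1+\kappa_1+2G\ge(\sqrt{\kappa_1}-1)^2>\kappa_2,
\]
so $|B_2|>1$. Since $H_2$ is outer, $1+B_2=H_2(1)/f_2(1)\ge0$. Hence $B_2>0$. Now $B_1B_2=(1+G)/G$ and $J=B_1(\kappa_1+G)$, where $\kappa_1+G>0$ because $\kappa_1>1$. It follows that $J=-\tau(1+G)$, that is,
\begin{equation}\label{eq:S2}
P/2-vP_1=P_1\sin\theta-\tau .
\end{equation}
Equations \eqref{eq:S1} and \eqref{eq:S2} are equivalent to \eqref{eq:par}, and $\tau\in I$.

\step{Uniqueness}
Regard \eqref{eq:par} as a curve, with $P$ fixed. Put $T=vP_1$ and $D=\sec^3\theta-P_1$. Differentiating \eqref{eq:S1} and \eqref{eq:S2} gives
\[
dP_1=(\cos\theta-\sin\theta)\,dT,\qquad D\,d\theta=(\cos\theta+\sin\theta)\,dT .
\]
On $I$, the condition $v>1$ gives $P_1<(1+\cos\theta)/(2\cos^2\theta)$, so $D>0$. Also $\sin\theta>\cos\theta$. Thus, as $\tau$ increases in $I$, $T$ increases, $P_1$ decreases, and $v$ increases. Since $\{\tau>1:P_1(\tau)>0\}$ is an interval, so is $I$.

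Let $M(m)$ be the right side of \eqref{eq:one}, and let $\Omega$ be the right side minus the left side. Using $m=P_1^2/T$,
\[
\frac{d\Omega}{dT}=-\frac{M'(m)+P}{v^2}-\frac2v(\sin\theta-\cos\theta)\big(M'(m)+P-T\big).
\]
We have $M'\ge4$. By \eqref{eq:S1} and \eqref{eq:S2}, $P-T\ge\tau^2/2-2\tau\ge-2$. So $\Omega$ is strictly decreasing on $I$, and $\tau$ is unique. It determines $(a,\rho)$, and hence the fixed point, by Theorem~\ref{thm:est}.
\end{proof}

Finally we compare with the LQG code. Consider the unstable system $S_{i,k+1}=S_{i,k}/w_i+Y_{i,k}$, $i=1,2$. Every state feedback that stabilizes it in mean square yields a code with rates $-\log_2|w_i|$, and the LQG code uses the stabilizing feedback of least asymptotic power \cite[Lemmas 3 and 4]{AMM}. The next theorem extends the comparison in \cite[Sec.~V-B]{AMM}, made there for the symmetric memoryless scheme.

\begin{theorem}\label{thm:lqg}
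Let $|\rho_z|<1$. For every fixed point, the LQG code attains $(R_1^{\rm FOL},R_2^{\rm FOL})$ with power strictly less than $P$.
\end{theorem}

\begin{proof}
At the fixed point write $X=C_1Z_1+C_2Z_2$, with $C_l\in zH^\infty$. The filters from the noises to $Y_i=\beta_iH_iu_i$ vanish at $w_i$. So $C_l(w_i)=-1$ if $l=i$, and $C_l(w_i)=0$ otherwise.

Up to scaling, $\varphi_i$ is the reproducing kernel of $zH^2$ at $w_i$. The orthogonal projection $\tilde C_l$ of $C_l$ onto the span of $\varphi_1,\varphi_2$ therefore takes the same values at $w_1$ and $w_2$. The input $\tilde C_1Z_1+\tilde C_2Z_2$ has power less than $P$, unless $\tilde C_l=C_l$ for both $l$. The interpolation conditions give
\[
1+\tilde C_1+\tilde C_2=\prod_{i=1}^2\frac{1-z/w_i}{1-w_iz},\qquad\frac{\tilde C_i}{1+\tilde C_1+\tilde C_2}=d_if_i
\]
for some constants $d_i$. So this input is generated by the feedback law $X=d_1f_1Y_1+d_2f_2Y_2$. Since $S_i$ is a multiple of $f_iY_i$, this is a state feedback. Its closed-loop eigenvalues are $w_1,w_2$, so it is stabilizing, and the LQG code uses no more power.

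It remains to exclude $\tilde C_l=C_l$ for both $l$. At the fixed point $X=\sum_i(f_i/H_i)Y_i$, and hence $f_i/H_i=C_i/(1+C_1+C_2)$. Equality would make both $H_i$ constant, contrary to Lemma~\ref{lem:white}.
\end{proof}

\section{Numerical Examples and a Discussion}\label{sec:num}

\subsection{The Symmetric Channel}

The table evaluates Theorem~\ref{thm:sym} for the two symmetric channels with independent unit-variance noises used in \cite{MKD}. Rates are per user. The OL and LQG rates follow from \cite{OL} and \cite{AMM}.

\begin{center}
\begin{tabular}{c|cc|ccc}
$P$&$\tau$&$\rho$&$R^{\rm OL}$&$R^{\rm FOL}$&$R^{\rm LQG}$\\\hline
$2$&$2.019$&$0.37$&$0.4577$&$0.4618$&$0.4642$\\
$5$&$2.319$&$0.54$&$0.7605$&$0.7666$&$0.7693$
\end{tabular}
\end{center}

In both cases unlimited memory recovers about two thirds of the gap between OL and LQG. For $P=2$, the EOL rate reported in \cite{MKD} is $0.461$, so the second output already provides most of this gain. By Theorems~\ref{thm:sym} and~\ref{thm:lqg}, a positive gap remains for every $P$.

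\subsection{The Role of Memory}

The better scheme in the proof of Theorem~\ref{thm:lqg} has the OL structure with memoryless receivers. Each receiver subtracts a constant multiple of its latest output, and the constant is not chosen by the MMSE rule. The remaining loss is therefore due to that rule. An MMSE update minimizes the current error of one receiver, and ignores the effect of this error on the other receiver at later times.

Three questions are not settled here. For correlated noises we describe every fixed point, but do not prove that one exists. Outside the setting of Theorem~\ref{thm:sym} we do not prove uniqueness. We also do not prove that the growing-memory estimators started from the initialization of \cite{OL}, or the fixed points with finite memory, converge to the filters of Theorem~\ref{thm:est}. Proposition~\ref{prop:ach} does not rely on such convergence.

\end{document}
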